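# Unbiased Predictions from Non-Blind Policies: A Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive state representations (PSRs) are learned from estimates of the probabilities that tests succeed. Bowling et al. (2006) estimate these probabilities by a product of observed frequencies, and their main theorem states that the product is unbiased even when the policy is unknown and reacts to observations. Existing arguments take the product apart one random factor at a time. We give a proof in which the whole product is the probability of a single event under a random reordering of the data. It does not use the distribution or the mean of any count. We also make explicit a convention for zero counts on which the theorem depends. Finally, the same proof yields a sampling rule under which zero counts never occur and the estimator is exactly unbiased with no convention.

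## 1. Introduction

A predictive state representation describes a controlled system by the probabilities that given actions will produce given observations (Littman et al., 2002). Estimating these probabilities takes care when the policy gathering the data is not blind, that is, when its actions depend on earlier observations.

Bowling et al. (2006) gave three theorems on this problem. The traditional estimator can be biased, a reweighted estimator is unbiased when the policy is known, and a product of frequencies is unbiased when it is not. We regard the third as the main theorem, since it needs no knowledge of the policy and is the only one involving several dependent ratios.

In this paper we prove that theorem by computing one probability in two ways. For each step of a test, look only at the system's response the *first* time that step is attempted. The probability that all of these responses agree with the test is the true prediction. The same probability, given the data but not their order, is the estimate. So the estimate averages to the prediction.

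Section 2 fixes notation and reviews earlier arguments. Section 3 introduces the idea on the traditional estimator. Section 4 treats the two corrected estimators, and the main proof, in Section 4.2, depends only on the definitions. Section 5 deals with zero counts. Theorems 1–3 are numbered as in the original paper.

## 2. Background

Let $\mathcal{A}$ and $\mathcal{O}$ be finite sets of actions and observations. A *history* is a finite sequence of action-observation pairs, and $\phi$ is the empty history. A *system* specifies $\Pr(o|ha)$ for every history $h$ and action $a$. A *policy* specifies $\Pr(a|h)$. Both may depend on the entire history.

### 2.1. Predictions and Samples

Fix a history $h$ and a *test* $t=a_1o_1\ldots a_no_n$. Write

$$u_i = ha_1o_1\ldots o_{i-1}a_i, \qquad q_i=\Pr(o_i|u_i).$$

The *prediction* of $t$ and the policy's contribution to $t$ are

$$p(t|h)=\prod_{i=1}^n q_i, \qquad \pi(t|h)=\prod_{i=1}^n\Pr(a_i|ha_1o_1\ldots o_{i-1}),$$

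so that $\Pr(ht)=\Pr(h)\,\pi(t|h)\,p(t|h)$.

A *sample* is a list of $N$ independent trajectories generated from $\phi$ by the same policy, with a common length at least that of $ht$. Independent trajectories also underlie the binomial counts in the original proofs. Neither treatment covers overlapping windows cut from one long run.

Let $\#x$ be the number of trajectories that begin with $x$. Let $S$ be the sample with its order forgotten, that is, the multiset of trajectories. Every count is determined by $S$. Since the trajectories are independent and identically distributed, all orders are equally likely given $S$.

### 2.2. Earlier Arguments

Bowling et al. prove the main theorem by induction on the length of the test. They condition on all counts but the last, reduce the conditioning to one count by conditional independence, take a binomial mean, and cancel a random denominator. Repeated conditioning is also the method used for related estimators in off-policy evaluation (Xie et al., 2019; Yin & Wang, 2020). If departure from the test's actions is viewed as censoring, the product is the estimator of Kaplan and Meier (1958), and this argument corresponds to its martingale analysis (Gill, 1980).

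The ingredients of our proof have their own history. Conditioning a crude unbiased estimate on a sufficient statistic is the Rao–Blackwell construction (Blackwell, 1947). The closest use we know is by Grünewälder and Obermayer (2011), who apply it to first-visit Monte Carlo estimates in Markov reward processes and recover the maximum likelihood estimate in the acyclic case. There the process being evaluated is the one that generated the data. Mandel et al. (2016) replay logged responses from randomly ordered queues, and our first responses can be viewed as the heads of such queues. Mauro (1985) bounds expectations of Kaplan–Meier integrals combinatorially. The symmetry we use is the one behind the independence of records in a random permutation (Rényi, 1962). Our contribution is the choice of an event that reduces the theorem to this symmetry.

## 3. The Traditional Estimator

We begin with a single ratio. Let $B\subseteq A$ be sets of trajectories with $\Pr(A)>0$, and let $\#A$ and $\#B$ count the sampled trajectories in them. Suppose $\#A>0$. The earliest trajectory in $A$ lies in $B$ with probability $\Pr(B|A)$. Given $S$, it is equally likely to be any of the $\#A$ candidates, so it lies in $B$ with probability $\#B/\#A$. Averaging over $S$ gives

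$$E\left[\frac{\#B}{\#A}\,\middle|\,\#A>0\right]=\Pr(B|A). \tag{1}$$

The traditional estimator $\hat p_\bullet(t|h)$ is such a ratio. Here $B$ contains the trajectories beginning with $ht$, and $A$ contains those that begin with $h$ and then take actions $a_1,\ldots,a_n$, whatever is observed.

**Theorem 1** *There are a system, policy, history and test for which $\hat p_\bullet(t|h)$ is biased.*

**Proof.** Let the observations be fair coin flips in $\{0,1\}$ and let $\mathcal A=\{\alpha,\beta\}$. The policy starts with $\alpha$, and repeats it with probability $0.9$ after a $0$ and $0.1$ after a $1$. For $h=\phi$ and $t=\alpha0\alpha0$ the prediction is $0.25$. By Equation 1, the mean of the estimator, given that it is defined, is

$$\frac{(0.5)(0.9)(0.5)}{(0.5)(0.9)+(0.5)(0.1)}=0.45$$

for every $N\ge1$. □

The estimator is undefined here with probability $2^{-N}$, so no default value removes the bias for large $N$.

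## 4. The Corrected Estimators

### 4.1. Known Policy

When $\Pr(h)>0$ and $\pi(t|h)>0$, define

$$\hat p_\pi(t|h)=\frac{\#ht}{\#h}\,\frac{1}{\pi(t|h)}.$$

**Theorem 2** *Given $\#h>0$, the mean of $\hat p_\pi(t|h)$ is $p(t|h)$.*

**Proof.** By Equation 1, $\#ht/\#h$ has conditional mean $\Pr(ht)/\Pr(h)=\pi(t|h)\,p(t|h)$. □

### 4.2. Unknown Policy

The product estimator is

$$\hat p(t|h)=\prod_{i=1}^n\frac{\#u_io_i}{\#u_i}. \tag{2}$$

A factor with $\#u_i=0$ is read as $q_i$. The original proof does this implicitly when it cancels $\#u_i\,q_i/\#u_i$ to $q_i$, and the "fictitious" estimators of Xie et al. (2019) and Yin and Wang (2020) make the same kind of substitution explicitly. Section 5.1 shows that the theorem is false if such factors are instead filled in from the data, or if such samples are excluded.

**Theorem 3** *For every system, policy, history, test and sample size, $E[\hat p(t|h)]=p(t|h)$.*

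**Proof.** Let $y_i$ be the observation that follows $u_i$ in the earliest trajectory beginning with $u_i$. If there is no such trajectory, draw $y_i$ independently from $\Pr(\cdot|u_i)$ after sampling ends. Let $F$ be the event that $y_i=o_i$ for all $i$.

Since each $u_i$ extends the one before, these responses are generated in the order $y_1,\ldots,y_n$. Each is a fresh draw from its distribution $\Pr(\cdot|u_i)$, so

$$\Pr(F)=p(t|h). \tag{3}$$

Given $S$, all orders of the sample are equally likely. The trajectories beginning with $u_i$ are identical up to the end of $u_i$, so permuting them among their own positions does not change $y_1,\ldots,y_{i-1}$. Given $S$ and these earlier responses, each of them is therefore equally likely to be the earliest, and $y_i=o_i$ with probability $\#u_io_i/\#u_i$ (or $q_i$ if there are none). Multiplying,

$$\Pr(F|S)=\hat p(t|h). \tag{4}$$

Hence $E[\hat p(t|h)]=\Pr(F)=p(t|h)$. □

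To illustrate Equation 4, take $h=\phi$, $t=\alpha0\alpha0$, and

$$S=\{\alpha0\alpha0,\ \ \alpha0\alpha1,\ \ \alpha0\beta0,\ \ \alpha1\beta0\}.$$

The estimate is $\frac34\cdot\frac12=\frac38$. The event $F$ occurs when $\alpha0\alpha0$ precedes $\alpha0\alpha1$ and $\alpha1\beta0$ does not come first. This holds in 9 of the 24 orders.

The proof also shows why the policy does not matter. It affects when a first response is obtained, but not how that response is distributed.

## 5. Zero Counts

A learner does not know $q_i$, and so cannot evaluate a factor whose denominator is zero. We first show that this difficulty is unavoidable for a fixed sample size. We then remove it by changing when sampling stops.

### 5.1. Fixed Sample Size

Suppose empty factors are replaced by any values in $[0,1]$, giving an estimator $\tilde p$. Since $\#u_1\ge\cdots\ge\#u_n$, it agrees with $\hat p$ unless $\#u_n=0$. Both lie in $[0,1]$, so Theorem 3 gives

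$$\bigl|E[\tilde p(t|h)]-p(t|h)\bigr|\le\bigl(1-\Pr(u_n)\bigr)^N.$$

The bias thus decays exponentially whenever $\Pr(u_n)>0$.

Excluding samples with an empty factor does not make the bias zero. For $N=1$ and $n=2$, the condition $\#u_2>0$ forces the first factor to equal one, and the conditional mean is $q_2$ rather than $q_1q_2$. Nor can any rule based on the data make it zero.

**Theorem 4** *Let $|\mathcal A|,|\mathcal O|\ge2$, and fix $N$, the trajectory length, $h$, and a nonempty test $t$. No function of the sample alone has mean $p(t|h)$ for all systems and all policies that give every action positive probability.*

**Proof.** There are finitely many samples, so any such function is bounded in absolute value by some $M$. Take two systems, with all observation probabilities positive, that differ only in $\Pr(\cdot|u_n)$ and have different values of $q_n$. Their predictions differ by some $\delta>0$. Let the policy choose the last action of $u_n$, at the history preceding it, with probability $\epsilon>0$. Samples from the two systems can be generated identically unless $u_n$ is reached, which has probability at most $N\epsilon$. The two means therefore differ by at most $2MN\epsilon$, which is less than $\delta$ for small $\epsilon$. □

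### 5.2. Sampling Until the Counts Are Positive

Fix finitely many history-test pairs, with trajectories long enough for all of them. Let $U$ be the set of all their strings $u_i$, and suppose $\Pr(u)>0$ for each $u\in U$. Choose an integer $m\ge1$.

**The Rule.** Sample until $\#u\ge m+1$ for every $u\in U$. Then discard the last trajectory.

The rule needs no knowledge of the policy. Dropping the final draw is a classical device in sequential sampling (Haldane, 1945; see also Pathak, 1976).

**Theorem 5** *The rule stops with probability one. On the retained sample, for each of the chosen pairs, every denominator in Equation 2 is at least $m$ and $E[\hat p(t|h)]=p(t|h)$.*

**Proof.** View the trajectories as the start of an infinite independent sequence. Each $u\in U$ almost surely occurs infinitely often, so the rule stops. Discarding one trajectory leaves $\#u\ge m$ for all $u\in U$. The first responses in the retained sample are thus those of the infinite sequence, and Equation 3 holds.

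Exactly $k$ trajectories are retained when the first $k$ miss the target counts and the first $k+1$ meet them. This event is unchanged by permuting the first $k$. So, given the retained multiset $S$, all its orders are equally likely. That is all Equation 4 required, and averaging it completes the proof. □

The conditioning step of the earlier proofs fails under this rule. Take a system with one action, $h=\phi$, and a single test of length two. The retained count $\#u_1o_1=\#u_2$ always equals $m$. Given $\#u_1$, the first factor is therefore $m/\#u_1$, which in general is not $q_1$. The symmetry proof is unaffected because it never uses the distribution of a count.

## 6. Conclusion

The product estimator of Bowling et al. is the probability, under a random reordering of the data, that the system's first responses agree with the test. Its unbiasedness follows by averaging. For a fixed sample size the theorem needs its implicit convention for zero counts, and any substitute in $[0,1]$ incurs only an exponentially small bias when every step of the test is reachable. If sampling continues until every denominator is at least two and the last trajectory is dropped, the original formula is always defined and exactly unbiased.

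## References

Blackwell, D. (1947). Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics*, *18*, 105–110.

Bowling, M., McCracken, P., James, M., Neufeld, J., & Wilkinson, D. (2006). Learning predictive state representations using non-blind policies. *Proceedings of the 23rd International Conference on Machine Learning (ICML)* (pp. 129–136).

Gill, R. D. (1980). *Censoring and stochastic integrals*. Mathematical Centre Tracts 124. Amsterdam: Mathematisch Centrum.

Grünewälder, S., & Obermayer, K. (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, *83*. arXiv:0908.3458.

Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika*, *33*, 222–225.

Kaplan, E. L., & Meier, P. (1958). Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association*, *53*, 457–481.

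Littman, M., Sutton, R. S., & Singh, S. (2002). Predictive representations of state. *Advances in Neural Information Processing Systems 14 (NIPS)* (pp. 1555–1561).

Mandel, T., Liu, Y.-E., Brunskill, E., & Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *Proceedings of the 30th AAAI Conference on Artificial Intelligence*.

Mauro, D. (1985). A combinatoric approach to the Kaplan-Meier estimator. *Annals of Statistics*, *13*, 142–149.

Pathak, P. K. (1976). Unbiased estimation in fixed cost sequential sampling schemes. *Annals of Statistics*, *4*, 1012–1017.

Rényi, A. (1962). Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont-Ferrand*, *8*, 7–13.

Xie, T., Ma, Y., & Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *Advances in Neural Information Processing Systems 32 (NeurIPS)*.

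Yin, M., & Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics (AISTATS)*. arXiv:2001.10742.
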